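# Undecidability in Data-driven Prediction: Idle Gaps and Unbounded Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stevens and Coulson gave a linear-algebraic test certifying that all linear time-invariant (LTI) systems of bounded order and lag that explain noise-free data have the same response over a finite horizon. We show that two natural extensions of this test admit no complete algorithm. The first uses the knowledge that the data and the initial trajectory come from one run, separated by an idle period of unknown length. For one fixed rational data set, informativity for unique one-step prediction is then undecidable, although every system compatible with the run is stable and controllable. The second replaces uniqueness by obstacle avoidance over an unbounded horizon. For another fixed data set, whose explaining systems are unstable, no algorithm can tell whether the possible responses come arbitrarily close to a given output segment or keep a prescribed distance from it. Both examples have one output and a fixed, large number of inputs, and their model class is restricted only by an order bound.

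## I. Introduction

Measured trajectories can replace a model in predicting the response of an LTI system. Data-driven simulation [2] and data-enabled predictive control [3] do this with guarantees when the data are persistently exciting [4]. The informativity framework [5] drops that assumption and asks what all systems consistent with the data have in common. It has produced exact conditions for identification under bounds on order and lag [6], and has recently been applied to the first move of a predictive controller [7].

Stevens and Coulson [1] apply this framework to prediction. They start from two noise-free records, a data trajectory and an initial trajectory. Their weaving algorithm solves one linear system per future sample. When it succeeds, every system that explains both records has the response it returns.

Two kinds of information remain unused. The records are treated as unrelated, as is customary with multiple data sets [8], although they may come from one plant that was left idle in between. Moreover, the algorithm says nothing when it fails, although the safety concern raised in [1] would be met by knowing that all possible responses avoid a bad region. *Can the test be extended to a complete algorithm in either direction?*

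We answer in the negative, with three results.

1. If the records are known to be separated by an idle gap of unknown length, informativity for unique prediction is undecidable (Theorem 1). This holds with one output, one predicted sample and fixed data. Only the height of one pulse in the initial trajectory varies.
2. For fixed single-output data with unstable explaining systems, the distance between a given output segment and the possible responses, over an unbounded horizon, cannot be computed to a prescribed accuracy (Theorem 2).
3. With several outputs and a tight order bound, the second result holds for lag two and a single output sample (Theorem 3).

The number of inputs is fixed but large throughout. The finite-horizon problem of [1] is itself decidable.

The closest work on decidability concerns orbits. Point-to-point reachability for a known rational matrix is decidable [9]. For matrices that depend algebraically on parameters, Baier et al. [10] prove decidability with one parameter and Skolem-hardness with two. Karimov et al. [11] prove that multiple reachability from an algebraic initial set is undecidable. These reductions write nonlinear constraints directly into the instance. Noise-free single-output data offer no such freedom, since they impose only linear equations on the coefficients of one difference equation. Our main task is to make a single late segment of the response enforce nonlinear constraints on these otherwise unbounded coefficients.

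Several ingredients are borrowed. Detecting integers with a periodic function, up to a controlled error, goes back to Richardson [12]. Replacing $ww^\top$ by a matrix variable is the standard lifting of quadratic equations. Lemma 3 is an elementary relative of Turán's power sum inequalities [13], and our count of the laws satisfied by data follows [6].

Section II collects preliminaries and Section III states the two problems. Section IV constructs the data, Section V proves the theorems, and Section VI concludes.

*Notation:* For a vector, matrix or polynomial, $\|\cdot\|$ is the largest absolute value of an entry or coefficient. The delay and the forward shift are $(zw)(s)=w(s-1)$ and $(\mathsf Sw)(s)=w(s+1)$. We abbreviate "recursively enumerable" to r.e.

## II. Preliminaries

We use the setting of [1]. A behavior $\mathcal B$ is the set of input-output trajectories of
$$x(s+1)=Ax(s)+Bu(s),\qquad y(s)=Cx(s)+Du(s),$$
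with $m$ inputs, $p$ outputs and a free initial state. Its order is the least state dimension of a representation. Its lag is the least $j$ with $\operatorname{rank}\mathcal O_j=\operatorname{rank}\mathcal O_{j+1}$, where $\mathcal O_j$ is the observability matrix of depth $j$. The model class $\mathcal M$ consists of the behaviors of lag at most $L$ and order at most $N$.

A *$j$-law* is an expression $\psi(z)(u,y)$, where $\psi$ is a polynomial row of degree at most $j$. It *holds* on a trajectory starting at time $0$ if it vanishes at all times $s\ge j$ of that trajectory. We use three standard facts [6], [14].

- **(F1)** The $j$-laws that hold on $\mathcal B$ form a space of dimension $(j+1)p-\operatorname{rank}\mathcal O_{j+1}$.
- **(F2)** If $j$ is at least the lag, then for each $i$ some $j$-law of $\mathcal B$ has $y_i$, with coefficient one, as its only undelayed output.
- **(F3)** Conversely, one such $\ell_i$-law for each output defines a behavior of order at most $\sum_i\ell_i$ and lag at most $\max_i\ell_i$, realized in observer canonical form.

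We also use two classical theorems.

- **Davis–Putnam–Robinson–Matiyasevich [15].** Every r.e. set of tuples of nonnegative integers equals $\{a\mid f_0(a,Y)=0\text{ for some tuple }Y\text{ of positive integers}\}$ for an integer polynomial $f_0$.
- **Łojasiewicz [16, Cor. 2.6.7].** Suppose the real polynomials $q_i$ have a nonempty common zero set $Z$. On any closed ball, $\operatorname{dist}(w,Z)\le C(\max_i|q_i(w)|)^\alpha$ for some $C$ and some $\alpha\in(0,1]$.

For a monic polynomial $\chi$ of degree $k$, define $h_\chi$ by $\lambda/\chi(\lambda)=\sum_{s\ge0}h_\chi(s)\lambda^{-s}$. It solves $\chi(\mathsf S)h_\chi=0$, and its first $k$ values are $0,\dots,0,1$. If $\varrho=(\lambda^t-c)\bmod\chi$, then
$$h_\chi(t+s)-c\,h_\chi(s)=\sum_{i<k}\varrho_i\,h_\chi(s+i),\qquad s\ge0. \tag{1}$$
The matrix $(h_\chi(s+i))_{0\le s,i<k}$ has determinant $\pm1$. Hence, for $\chi$ in a bounded set,
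$$\|\varrho\|\le C\max_{0\le s<k}|h_\chi(t+s)-c\,h_\chi(s)|. \tag{2}$$

## III. Problem Statement

We are given bounds $L$ and $N$, rational data $(u^{\rm d},y^{\rm d})$, and a rational initial trajectory $(u^{\rm ini},y^{\rm ini})$ of length at least $L$. Let $\Sigma_{\rm d}$ and $\Sigma_{\rm ini}$ be the sets of systems in $\mathcal M$ that explain the respective records. By (F2), each system in $\Sigma_{\rm d}\cap\Sigma_{\rm ini}$ has exactly one response $y^{\rm f}$ to a future input $u^{\rm f}$. The data are *informative for unique prediction* [1] if these responses coincide.

Knowing that both records belong to one run can make a prediction unique.

**Example 1.** Let $m=p=L=N=1$. The data are the single sample $u^{\rm d}=0$, $y^{\rm d}=1$. Let $u^{\rm ini}=(0,1,0)$, $y^{\rm ini}=(0,0,1)$ and $u^{\rm f}=0$. The explaining systems are $y(s+1)=ay(s)+u(s)$ with $a\in\mathbb R$, so $y^{\rm f}=a$ is arbitrary. Suppose now that the records are separated by an unknown number $g$ of samples with zero input. Then $a^{g+1}=0$, and therefore $y^{\rm f}=0$. •

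**Definition 1.** The set $\Sigma_{\rm link}$ consists of those $\mathcal B\in\mathcal M$ that have a trajectory formed by the data, then finitely many samples (possibly none) with zero input, then the initial trajectory. The data are *informative for unique prediction across an idle gap* if all systems in $\Sigma_{\rm link}$ have the same response to $u^{\rm f}$.

Since $\Sigma_{\rm link}\subseteq\Sigma_{\rm d}\cap\Sigma_{\rm ini}$, the test of [1] remains sufficient. By Example 1 it is not necessary.

**Problem 1.** Given that $\Sigma_{\rm link}\neq\emptyset$, decide informativity for unique prediction across an idle gap.

For the second problem we return to unrelated records and apply zero future input. The *clearance* of an output segment $\bar y\in\mathbb R^{pH}$ is
$$\Delta(\bar y)=\inf\left\{\|y^{\rm f}_{[\sigma,\sigma+H-1]}-\bar y\|\;\middle|\;\mathcal B\in\Sigma_{\rm d}\cap\Sigma_{\rm ini},\ \sigma\ge0\right\}.$$
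The data guarantee that the open ball of radius $\varepsilon$ around $\bar y$ is avoided forever exactly when $\Delta(\bar y)\ge\varepsilon$.

**Problem 2.** Given rational $\bar y$ and $\varepsilon>0$, distinguish $\Delta(\bar y)=0$ from $\Delta(\bar y)\ge\varepsilon$.

With a given bound on the gap or on $\sigma$, both problems are first-order statements about the entries of $(A,B,C,D)$ and initial states. They are then decidable by Tarski's theorem [16].

## IV. Construction of the Data

We encode an r.e. set in polynomials that divide $\lambda^t-c$. We then embed those polynomials in an affine family of recurrences, and finally realize that family as a set of explaining systems.

### A. Integers as frequencies

**Lemma 1.** Let $\mathcal K\subseteq\{0,1\}\times\mathbb Z_{\ge2}$ be r.e. There exist $k\ge3$, $\delta>0$, a computable sequence of rationals $c_\nu\in[\frac1{200},\frac1{20}]$, and a nonempty set $\mathcal P$ of pairs $(b,\chi)$ with the following properties.

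(i) In each pair, $b\in\{0,1\}$ and $\chi$ is monic of degree $k$ with all roots in $\frac12\le|\lambda|\le1$. The set $\mathcal P$ is a coordinate projection of a compact set defined by finitely many rational polynomial equations and non-strict inequalities.

(ii) If $(b,\nu)\in\mathcal K$, then for all large $t$ there is $(b,\chi_t)\in\mathcal P$ with $\chi_t\mid\lambda^t-c_\nu$. Moreover, $\chi_t\to(\lambda-1)^k$.

(iii) If $(b,\chi)\in\mathcal P$, $t\ge0$, $\nu\ge2$ and $\|(\lambda^t-c_\nu)\bmod\chi\|\le\delta\nu^{-2}$, then $(b,\nu)\in\mathcal K$.

*Proof.* Write the unknowns in a Diophantine definition of $\mathcal K$ as successive differences. This gives an integer polynomial $f$ such that $(b,\nu)\in\mathcal K$ if and only if $f(b,X_1,\dots,X_r)=0$ for some integers $\nu=X_1<\dots<X_r$.

Let $q=\max\{2,\deg f\}$ and $k=2r+3$. Constants in $O(\cdot)$ depend only on $f$ and $r$, and $\delta$ is a sufficiently small positive rational. Compute rationals $c_\nu$ with
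$$|c_\nu-\exp(-\pi(1+1/\nu))|\le\delta\nu^{-2}.$$

Consider $b\in\{0,1\}$, $\kappa\in[1,2]$, $\xi_0=\tau\ge0$ and $\xi_1,\dots,\xi_r$, subject to
$$\begin{gathered}
\xi_j\ge \xi_{j-1}+\tau/2,\qquad \xi_r^q\le\delta\tau^{q-1},\\
|\tau^qf(b,\xi_1/\tau,\dots,\xi_r/\tau)|\le\tau^q/2,\qquad
|(\kappa-1)\xi_1^2-\tau \xi_1|\le\tau^2/8 .
\end{gathered}$$
These are polynomial constraints, and they imply $0\le\tau\le\xi_j\le\delta$. For $\tau>0$ and $x_j=\xi_j/\tau$ they read
$$x_j\ge x_{j-1}+\tfrac12,\quad \tau x_r^q\le\delta,\quad |f(b,x)|\le\tfrac12,\quad \Big|\kappa-1-\frac1{x_1}\Big|\le\frac1{8x_1^2}. \tag{3}$$

Put $\rho=1-\kappa\tau$ and $\phi_j=2\arctan\xi_j$. Let $\mathcal P$ consist of the resulting pairs $(b,\chi)$, where
$$\chi(\lambda)=(\lambda-\rho)\prod_{j=0}^r(\lambda^2-2\rho\lambda\cos\phi_j+\rho^2).$$
The constraints admit $\tau=0$, so $\mathcal P$ is nonempty. Since $(1+\xi_j^2)\cos\phi_j=1-\xi_j^2$, property (i) holds.

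For (ii), take a solution $X$ with $X_1=\nu$, and put $X_0=1$, $\xi_j=\tan(\pi X_j/t)$ and $\rho=c_\nu^{1/t}$. As $t\to\infty$, we have $\tau\to0$, $x_j\to X_j$ and
$$\kappa\to-\pi^{-1}\ln c_\nu=1+1/\nu+O(\delta\nu^{-2}).$$
Thus $\kappa\in[1,2]$ and (3) hold for large $t$. The roots of $\chi$ are then distinct roots of $\lambda^t-c_\nu$, and they tend to $1$.

For (iii), let $\varrho$ be the remainder, so that $\lambda^t=c_\nu+\varrho(\lambda)$ at each root of $\chi$. At $\lambda=\rho$ this gives $\rho^t=c_\nu+O(\delta\nu^{-2})<1$, so $\tau>0$. Taking logarithms gives $t\tau=O(1)$ and
$$t\tau\kappa=\pi(1+1/\nu)+O(\tau+\delta\nu^{-2}). \tag{4}$$
Comparing the roots $\rho e^{\mathrm i\phi_j}$ and $\rho$ gives
$$\rho^t|e^{\mathrm it\phi_j}-1|=|\varrho(\rho e^{\mathrm i\phi_j})-\varrho(\rho)|=O(\xi_j).$$
Hence $t\phi_j=2\pi X_j+O(\xi_j)$ for some integers $X_j$. Also $t\phi_j=2t\xi_j+O(t\xi_j^3)$, and $t\xi_j^3=(t\tau)(\tau x_j^2)\xi_j=O(\xi_j)$. Therefore
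$$t\tau x_j=\pi X_j+O(\tau x_j). \tag{5}$$

The case $j=0$ of (5), together with (4), yields
$$\kappa X_0=1+1/\nu+O(\tau+\delta\nu^{-2}). \tag{6}$$
The right side lies in $(0,2)$ and $\kappa\ge1$, so $X_0=1$. Then $t\tau=\pi+O(\tau)$, and (5) becomes $X_j=x_j+O(\tau x_j)$. By (3) we get $1<X_1<\dots<X_r$ and
$$|f(b,X)|\le\tfrac12+O(\tau x_r^q)<1.$$
So $f(b,X)=0$, and $(b,X_1)\in\mathcal K$.

Finally, (3), (6) and $\tau\le\delta/x_1^2$ give
$$\Big|\frac1\nu-\frac1{X_1}\Big|\le\frac{1/8+O(\delta)}{\min\{\nu,X_1\}^2}.$$
For distinct positive integers the left side is at least $1/(2\min\{\nu,X_1\}^2)$. Thus $X_1=\nu$. ∎

### B. An affine family that tests its own parameters

Fix $\mu\in\{\frac14,4\}$ and write
$$\zeta=\frac\lambda\mu+\frac\mu\lambda .$$
The symmetry $\lambda\mapsto\mu^2/\lambda$ of $\zeta$ is what will let a late segment of a sequence control its beginning.

**Lemma 2.** There is a nonempty set $Z\subset\mathbb R^J$ defined by finitely many rational equations of degree at most two, one of which has the form $\sum_jw_j^2=R$. There are also a scalar $b_w$ and monic polynomials $\chi_w,\chi_w^\#,\Xi_w$ of degree $k$, all affine in $w$ with rational coefficients, such that $\{(b_w,\chi_w)\mid w\in Z\}=\mathcal P$. For $w\in Z$:

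- $\sum_j|w_j|\le1$;
- the roots of $\chi_w^\#$ are $\mu^2/\lambda_i$, where the $\lambda_i$ are the roots of $\chi_w$;
- $\chi_w(\lambda)\chi_w^\#(\lambda)=(\mu\lambda)^k\,\Xi_w(\zeta)$.

*Proof.* Start from the compact set in Lemma 1(i). Adjoin as coordinates the coefficients of
$$\chi^\#=\prod_i(\lambda-\mu^2/\lambda_i),\qquad \Xi=\prod_i(\zeta-\lambda_i/\mu-\mu/\lambda_i).$$
They are bounded. They are determined by the identities $\chi(0)\chi^\#(\lambda)=\lambda^k\chi(\mu^2/\lambda)$ and $\chi\chi^\#=(\mu\lambda)^k\Xi(\zeta)$, which are polynomial in the coefficients.

Turn each inequality into an equation with a squared slack variable. Adjoin monomials as coordinates until all equations have degree at most two. The set stays compact, so one more coordinate makes the sum of squares a rational constant. Finally, scale all coordinates by a small rational factor. ∎

Let $n=k+(k+1)J$. Define
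$$U_w=\zeta^{(k+1)J}+\sum_{j=1}^Jw_j\zeta^{(k+1)(J-j)},\qquad G_w=\Xi_wU_w,\qquad V_w=\chi_w^\#(\lambda)(\mu\lambda)^{n-k}U_w(\zeta).$$
Then $G_w$ is monic of degree $n$ in $\zeta$, and its coefficient of $\zeta^{n-(k+1)j}$ is $w_j$. The polynomial $V_w$ is monic of degree $2n-k$ in $\lambda$. For $w\in Z$ we have $(\mu\lambda)^nG_w(\zeta)=\chi_wV_w$.

For $w\in Z$, the roots of $U_w$ satisfy $|\zeta|\le1$, which forces $\mu/2\le|\lambda|\le2\mu$. Hence
$$\text{the roots of }V_w\text{ satisfy }|\lambda|\le\tfrac12\text{ if }\mu=\tfrac14,\text{ and }|\lambda|\ge2\text{ if }\mu=4. \tag{7}$$

To *linearize* a quadratic expression in $w$, replace each $w_iw_j$ by the entry $W_{ij}$ of a symmetric matrix $W$. Let $\Theta$ be the set of tuples $\theta=(w,W,F_1,\dots,F_J)$ such that:

- $(w,W)$ satisfies the linearized equations of $Z$, including $\operatorname{tr}W=R$;
- each $F_j$ is a polynomial in $\zeta$ of degree at most $n$, with coefficient $w_j$ at $\zeta^n$ and coefficient $W_{ij}$ at $\zeta^{n-(k+1)i}$ for $1\le i\le J$.

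Thus $\Theta$ is an affine space defined over $\mathbb Q$. Let $G_\theta$ and $V_\theta$ be the linearizations of $G_w$ and $V_w$, and let $\Pi_\theta=(\mu\lambda)^nG_\theta(\zeta)$. These polynomials are monic and affine in $\theta$. Define sequences $h_0,\dots,h_J$ by
$$\frac{\lambda V_\theta}{\Pi_\theta}=\sum_{s\ge0}h_0(s)\lambda^{-s},\qquad \frac{F_j(\zeta)}{G_\theta(\zeta)}=\sum_{s\ge0}h_j(s)\lambda^{-s}\quad(j\ge1).$$
For every $\theta$, the first $k$ values of $h_0$ are $0,\dots,0,1$.

Each $w\in Z$ gives a point $\theta(w)=(w,ww^\top,w_1G_w,\dots,w_JG_w)$ of $\Theta$, at which
$$h_0=h_{\chi_w},\qquad h_j(s)=0\quad(j\ge1,\ s\ge1). \tag{8}$$
We will show that smallness of $h_1,\dots,h_J$ on one window forces $w$ to lie near $Z$. Since $\Theta$ is unbounded, this requires an estimate that is uniform in the recurrence.

**Lemma 3.** Let $g$ satisfy a monic linear recurrence of order $d$, with constant complex coefficients, on an interval of $H\ge d$ integers. If $|g|\le\varepsilon$ on the first $d$ and the last $d$ points, then $|g|\le(2H)^d\varepsilon$ on the whole interval.

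*Proof.* We use induction on $d$. For $d=0$ we have $g=0$. Otherwise let $\omega$ be a characteristic root, and put
$$g'(s)=\frac{g(s+1)-\omega g(s)}{\max\{1,|\omega|\}}.$$
This sequence satisfies a recurrence of order $d-1$ and is bounded by $2\varepsilon$ on its first and last $d-1$ points. So $|g'|\le2(2H)^{d-1}\varepsilon$.

If $|\omega|\le1$, then $|g(s+1)|\le|g(s)|+|g'(s)|$. If $|\omega|>1$, then $|g(s)|\le|g(s+1)|+|g'(s)|$. Summing from the appropriate end gives $|g|\le\varepsilon+(H-1)\max|g'|\le(2H)^d\varepsilon$. ∎

Write $\chi_*=(\lambda-1)^k$ and $h_*=h_{\chi_*}$, so that $h_*(s)=\binom{s}{k-1}$.

**Lemma 4.**

(i) If $\theta\in\Theta$ and $h_1,\dots,h_J$ are eventually zero, then $w\in Z$ and $\theta=\theta(w)$.

(ii) For $\mu=4$ there are constants $\varepsilon_0,C,\alpha>0$ with the following property. Suppose that $\theta\in\Theta$, $t\ge0$, $c\in[0,1]$, $0<\varepsilon\le\varepsilon_0$, and
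$$|h_0(t+s)-c\,h_*(s)|\le\varepsilon,\qquad|h_j(t+s)|\le\varepsilon\qquad(j\ge1,\ 0\le s<4n). \tag{9}$$
Then $\|(\lambda^t-c)\bmod\chi\|\le C\varepsilon^\alpha$ for some $(b,\chi)\in\mathcal P$.

*Proof.* Fix $j\ge1$ and let $E_j=F_j-w_jG_\theta$. It has degree less than $n$, and the numbers $W_{ij}-w_iw_j$ are among its coefficients.

Let $g$ be the odd sequence on $\mathbb Z$ with $g(s)=\mu^{-s}h_j(s)$ for $s\ge1$. Put $x=\lambda/\mu$, so that $\zeta=x+1/x$. The function $E_j/G_\theta$ has the expansion $\sum_{s\ge1}g(s)x^{-s}$ at infinity. By symmetry it has the expansion $\sum_{s\ge1}g(s)x^s$ at zero. Multiplying both by $G_\theta$ and subtracting gives the formal identity
$$G_\theta(x+1/x)\sum_{s\in\mathbb Z}g(s)x^{-s}=0.$$
So $g$ satisfies a monic recurrence of order $2n$ on all of $\mathbb Z$.

In case (i), Lemma 3 with $\varepsilon=0$ gives $g=0$. Hence every $E_j$ vanishes and $W=ww^\top$, which proves (i).

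We prove (ii) in two steps. Constants denoted by $C$ are independent of $\theta$, $t$, $c$ and $\varepsilon$.

*Step 1: $w$ is close to $Z$.* Put $\gamma=2^{-t}\varepsilon$. By (9) and oddness, $|g|\le4^{-t}\varepsilon$ on the first and last $2n$ points of $[-t-2n,t+2n]$. Lemma 3 gives
$$|g|\le(4t+8n+2)^{2n}4^{-t}\varepsilon\le C\gamma$$
on this interval. The polynomial $E_j$ is determined linearly by the coefficients of $x^0,\dots,x^{n-1}$ in $E_j(x+1/x)$. Those coefficients are bilinear in $G_\theta$ and $g(1),\dots,g(n)$. Therefore $\|E_j\|\le C\gamma\|G_\theta\|$, and
$$\|W-ww^\top\|\le C\gamma(1+\|w\|+\|W\|).$$

For small $\varepsilon_0$, this implies $\|W-ww^\top\|\le C\gamma(1+\|w\|^2)$. Taking traces and using $\operatorname{tr}W=R$ gives $\|w\|\le C$, after decreasing $\varepsilon_0$ if necessary. It follows that $\|W-ww^\top\|\le C\gamma$, so $w$ satisfies the equations of $Z$ up to $C\gamma$.

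By the Łojasiewicz inequality, some $\tilde w\in Z$ has $\|w-\tilde w\|\le C\gamma^\alpha$. With $\chi=\chi_{\tilde w}$ and $V=V_{\tilde w}$, we obtain
$$\|\Pi_\theta-\chi V\|+\|V_\theta-V\|\le C\gamma^\alpha. \tag{10}$$

*Step 2: $h_0$ is close to $h_\chi$ near time $t$.* Let $e=h_0-h_\chi$. By (10), $|e(s)|\le C\gamma^\alpha$ for $s<2n$. We have $\Pi_\theta(\mathsf S)h_0=0$, and $|h_0|\le C$ on the first and last $2n$ points of $[0,t+4n-1]$. Lemma 3 therefore gives $|h_0|\le C(t+1)^{2n}$ on that interval.

The first $k$ values of $e'=V(\mathsf S)e$ are bounded by $C\gamma^\alpha$, and
$$\chi(\mathsf S)e'=(\chi V-\Pi_\theta)(\mathsf S)h_0.$$
The right side is bounded by $C(t+1)^{2n}\gamma^\alpha$ on $[0,t+2n]$. The roots of $\chi$ lie in the closed unit disc, so solving $k$ first-order recursions gives
$$|e'|\le C(t+1)^{2n+k}\,2^{-\alpha t}\varepsilon^\alpha\le C\varepsilon^\alpha\qquad\text{on }[0,t+2n].$$

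By (7), $V$ and $\chi\chi_*$ are coprime. Write $A\chi\chi_*+BV=1$ with polynomials of degrees $\deg A<2n-k$ and $\deg B<2k$. Their coefficients are bounded because $Z$ is compact. Then
$$e=(A\chi\chi_*)(\mathsf S)h_0+B(\mathsf S)e'.$$

Evaluate this on $[t,t+k-1]$, noting that $n>2k$. The first term involves only values of $h_0$ covered by (9). It is bounded by $C\varepsilon$, because $\chi_*(\mathsf S)h_*=0$. The second term is bounded by $C\varepsilon^\alpha$. Since $h_*(s)=h_\chi(s)$ for $s<k$, we conclude that
$$|h_\chi(t+s)-c\,h_\chi(s)|\le C\varepsilon^\alpha\qquad(0\le s<k).$$
Inequality (2) completes the proof. ∎

### C. Realizing the family by data

**Lemma 5.** Let $\omega$ be a vector of signals. Let $r_i(z)$ be finitely many rational polynomial rows, with $\deg r_i\le\ell_i\le L$. For each $i$ introduce two inputs $a_i,a_i'$, and set
$$\eta_i=r_i(z)\omega-a_i-z^{\ell_i}a_i'.$$
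There is a finite rational record of $(\omega,a,a')$, ending in $L$ zero samples, whose $j$-laws for each $j\le L$ are exactly the linear combinations of the $z^l\eta_i$ with $0\le l\le j-\ell_i$.

*Proof.* For each component of $(\omega,a')$, form the signal on $\mathbb Z$ in which that component is a unit pulse at time $0$ and the other components vanish. Choose $a$ so that every $\eta_i$ is zero. This signal is supported in $[0,L]$. Concatenate the restrictions to $[0,L]$, with $L$ zero samples before, between and after them. All the stated laws hold on this record.

Conversely, a $j$-law of the record annihilates each of the signals on all of $\mathbb Z$. Let $-q_i(z)$ be its coefficient on $a_i$, and subtract $\sum_iq_i(z)\eta_i$. The difference involves only $(\omega,a')$ and annihilates every unit pulse, so it is zero. The coefficient of the law on $a_i'$ is therefore $-q_iz^{\ell_i}$, which gives $\deg q_i\le j-\ell_i$. ∎

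We now interleave $h_0,\dots,h_J$ into one scalar sequence. Let $M=2J+3$. Let $\mathbf h_\theta$ be the sequence whose block $s\ge0$, occupying times $Ms,\dots,Ms+M-1$, is
$$\big(h_0(s),\,h_0(s),\,0,\,h_1(s),\,0,\,h_2(s),\,0,\dots,h_J(s),\,0\big). \tag{11}$$
Define $\bar{\mathbf h}_\theta$ in the same way, with $h_1,\dots,h_J$ replaced by zero. Extend both by zero to negative times. In either sequence, two consecutive nonzero samples can occur only at the start of a block.

Put $L=N=4nM$ and $P_\theta(z)=z^{2nM}\Pi_\theta(z^{-M})$. The generating functions of $\mathbf h_\theta$ and $\bar{\mathbf h}_\theta$ are $Q_\theta/P_\theta$ and $\bar Q_\theta/P_\theta$, for polynomials $Q_\theta$ and $\bar Q_\theta$. All three polynomials have degree less than $L$ and are affine in $\theta$. They satisfy $P_\theta(0)=1$ and $Q_\theta(0)=\bar Q_\theta(0)=0$.

Choose rational affine coordinates $\beta\in\mathbb R^d$ on $\Theta$. Write $P_\theta=P^0+\sum_{i=1}^d\beta_iP^i$, and likewise for $Q_\theta$ and $\bar Q_\theta$. Apply Lemma 5, with one output $y$ and inputs $v,\bar v,a,a'$, to
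$$\eta_i=P^iy-Q^iv-\bar Q^i\bar v-a_i-z^La_i',\qquad i=0,\dots,d.$$
Append one sample in which $v=1$ and everything else is zero. Since $v$ enters only with delay, the laws of the record are unchanged. This record is our data $(u^{\rm d},y^{\rm d})$.

**Lemma 6.** Let $\mathcal B_\theta$ be the behavior defined by the $L$-law $\eta_0+\sum_{i=1}^d\beta_i\eta_i$. Then $\Sigma_{\rm d}=\{\mathcal B_\theta\mid\theta\in\Theta\}$, and every $\mathcal B_\theta$ is controllable.

*Proof.* Each $\mathcal B_\theta$ belongs to $\mathcal M$ by (F3), and it explains the data.

Conversely, let $\mathcal B\in\Sigma_{\rm d}$. Only $\eta_0$ contains an undelayed $y$, so (F2) and Lemma 5 give $\mathcal B\subseteq\mathcal B_\theta$ for some $\theta$. The data have no nonzero $(L-1)$-law, so $\operatorname{rank}\mathcal O_L=L$ by (F1). Thus $\mathcal B$ admits every input together with every choice of the first $L$ outputs. Hence $\mathcal B=\mathcal B_\theta$.

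In observer canonical form, $a_0'$ enters only at the far end of the chain of $L$ delays. The system is therefore controllable from that input alone. ∎

The responses of $\mathcal B_\theta$ from rest to unit pulses in $v$ and $\bar v$ are $\mathbf h_\theta$ and $\bar{\mathbf h}_\theta$, respectively. From now on, time $0$ is the last sample of the data.

## V. Undecidability of Prediction

We first settle Problem 1.

**Theorem 1.** Let $K\subseteq\mathbb Z_{\ge2}$ be r.e. There exist $m$, a bound $L=N$, rational data with $m$ inputs and one output, a one-sample input $u^{\rm f}\in\mathbb Q^m$, a sequence $u^*\in\mathbb Q^{mL}$, and a computable sequence of rationals $c_\nu$ with the following property. For every $\nu\ge2$ and $(u^{\rm ini},y^{\rm ini})=(c_\nu u^*,0)$:

(i) $\Sigma_{\rm link}$ is nonempty, and all its members are controllable and asymptotically stable;

(ii) the set of their responses to $u^{\rm f}$ is $\{0,1\}$ if $\nu\in K$, and $\{0\}$ if $\nu\notin K$.

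In particular, Problem 1 is undecidable.

*Proof.* Use Section IV with $\mu=\frac14$ and
$$\mathcal K=(\{0\}\times\mathbb Z_{\ge2})\cup(\{1\}\times K).$$
Let $u^*$ have $\bar v=-1$ in its first sample and be zero elsewhere. If the initial trajectory starts at time $\sigma\ge1$, the output of $\mathcal B_\theta$ at time $s$ is $\mathbf h_\theta(s)-c_\nu\bar{\mathbf h}_\theta(s-\sigma)$.

Suppose this output vanishes on $[\sigma,\sigma+L-1]$. Under zero input it then vanishes forever, because $P_\theta$, $Q_\theta$ and $\bar Q_\theta$ have degree less than $L$. So $\mathcal B_\theta\in\Sigma_{\rm link}$ if and only if, for some $\sigma\ge1$,
$$\mathbf h_\theta(\sigma+s)=c_\nu\bar{\mathbf h}_\theta(s)\qquad\text{for all }s\ge0. \tag{12}$$

Block $k-1$ of $\bar{\mathbf h}_\theta$ begins with $(1,1)$, so (12) forces $\sigma=Mt$ for some $t\ge1$. Condition (12) then says that $h_j(s)=0$ for $j\ge1$ and $s\ge t$, and that $h_0(t+s)=c_\nu h_0(s)$ for $s\ge0$. By Lemma 4(i), together with (8), (1) and (2),
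$$\Sigma_{\rm link}=\{\mathcal B_{\theta(w)}\mid w\in Z,\ \chi_w\text{ divides }\lambda^t-c_\nu\text{ for some }t\ge1\}.$$
By Lemma 1, the values of $b_w$ on this set are exactly the $b$ with $(b,\nu)\in\mathcal K$. In particular, the set is nonempty.

The nonzero poles of a member are the roots of $(\chi_wV_w)(\lambda^M)$. They lie in the open unit disc, by $c_\nu<1$ and (7). Together with Lemma 6, this proves (i).

The quantity $b_w$ is a rational affine function of $\beta$, say $b_w=b^0+\sum_ib^i\beta_i$. Let $u^{\rm f}$ have $a_i=b^i$ for $i=0,\dots,d$, with all other inputs zero. The response of each linked system is then $y^{\rm f}=b_w$, which proves (ii). Taking $K$ undecidable gives the last claim. ∎

For undecidable $K$, the complement of $K$ does not differ from any r.e. set by finitely many elements. Hence every sound algorithmic test for Problem 1 misses infinitely many informative instances on this one data set, even if the test need not terminate. Also, no computable bound on the gap lengths to be examined can suffice.

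We turn to Problem 2, where the explaining systems are exactly those of [1].

**Theorem 2.** Let $K\subseteq\mathbb Z_{\ge2}$ be r.e. There exist $m$, a bound $L=N$, and rational data and a rational initial trajectory with $m$ inputs and one output, with $\Sigma_{\rm d}\cap\Sigma_{\rm ini}\ne\emptyset$, such that the following holds. For some segment $y^*\in\mathbb Q^L$, some integer $q$ and some computable sequence of rationals $c_\nu$, $\nu\ge2$,
$$\Delta(c_\nu y^*)=0\ \text{ if }\nu\in K,\qquad \Delta(c_\nu y^*)\ge\nu^{-q}\ \text{ if }\nu\notin K.$$
In particular, no algorithm solves Problem 2.

*Proof.* Use Section IV with $\mu=4$ and $\mathcal K=\{1\}\times K$. Take the last $L$ samples of the data as the initial trajectory. By Lemma 6, the possible responses are the sequences $(\mathbf h_\theta(s))_{s\ge1}$ with $\theta\in\Theta$. Let $y^*$ consist of the $4n$ blocks
$$(h_*(s),h_*(s),0,\dots,0)\in\mathbb Q^M,\qquad 0\le s<4n.$$

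Suppose $\nu\in K$. For large $t$, take $\chi_t$ from Lemma 1(ii) and $w\in Z$ with $\chi_w=\chi_t$. By (8) and (1), the segment of $\mathbf h_{\theta(w)}$ starting at time $Mt$ has blocks $c_\nu(h_{\chi_t}(s),h_{\chi_t}(s),0,\dots,0)$. Since $\chi_t\to\chi_*$, these segments converge to $c_\nu y^*$.

For the converse, choose $q$ so large that $\varepsilon=\nu^{-q}$ satisfies
$$\varepsilon\le\varepsilon_0,\qquad\varepsilon<\tfrac1{200},\qquad C\varepsilon^\alpha\le\delta\nu^{-2}\qquad\text{for all }\nu\ge2.$$
Suppose a segment of some $\mathbf h_\theta$, starting at any time $\sigma\in\mathbb Z$, is within $\varepsilon$ of $c_\nu y^*$. Then $\mathbf h_\theta$ is nonzero at time $\sigma+M(k-1)$ and at the next time. By (11), $\sigma=Mt$ with $h_0(t+k-1)\ne0$, and so $t\ge0$.

Thus (9) holds with $c=c_\nu$. Lemma 4(ii) and Lemma 1(iii) now give $\nu\in K$. ∎

The explaining systems in Theorem 2 are unstable, since the roots of $\Pi_\theta$ come in pairs with product $16$. The long lag and the long segment can both be traded for more outputs.

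**Theorem 3.** Theorem 2 also holds with $p$ outputs, for some $p$, with bounds $L=2$ and $N=p+1$, and with a single output sample $y^*\in\mathbb Q^p$.

*Proof.* Keep the polynomials used for Theorem 2, drop $\bar v$, and let $H=4nM$. Take the $p=2H$ outputs $y_0,\dots,y_{H-1},v_1,\dots,v_H$, and write $v_0=v$. Apply Lemma 5, with $L=2$, to two groups of expressions.

- The first group consists of the $p-1$ expressions $y_j-zy_{j-1}$ and $v_j-zv_{j-1}$ for $j\ge1$, each with $\ell_i=1$. Call the resulting laws *shift laws*.
- The second group consists of the expressions $P^iy-Q^iv$, each with $\ell_i=2$. In them, replace $y$ by $y_0$, and for $j\ge1$ replace $z^jy$ and $z^jv$ by $zy_{j-1}$ and $zv_{j-1}$. Call the resulting laws $\eta_0,\dots,\eta_d$.

Append the pulse in $v$ as before, and take the last two samples as the initial trajectory. By (F3), for every $\beta$ the shift laws together with $\eta_0+\sum_i\beta_i\eta_i$ define an explaining system.

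Conversely, by (F1), any explaining system has at least $2p-N=p-1$ independent $1$-laws. The $1$-laws of the data are spanned by the $p-1$ shift laws, so the system obeys all of them. By (F2) and Lemma 5, it also obeys $\eta_0+\sum_i\beta_i\eta_i$ for some $\beta$.

The possible responses therefore have $y_j(s)=\mathbf h_\theta(s-j)$, with $\theta$ ranging over $\Theta$, and $v_j(s)=0$ for $s>H$. As the new $y^*$, take the segment from Theorem 2 in reverse order, followed by $H$ zeros. The proof of Theorem 2 allowed every starting time $\sigma\in\mathbb Z$, so it applies unchanged. ∎

## VI. Conclusion

The prediction test of [1] cannot be completed to exploit an idle gap of unknown length, even for one future sample of a stable single-output system. Nor can it be completed to a test for obstacle avoidance over an unbounded horizon, even with a positive margin between the two answers. Both obstructions arise for fixed noise-free data, with no structural knowledge beyond bounds on order and lag.

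The number of inputs and the order come from a Diophantine definition of an undecidable set, and we have not tried to make them small. We leave open both problems for a single input, and Problem 2 when the system is known to be stable.

## References

[1] J. Stevens and J. Coulson, "Informativity for data-driven prediction," arXiv:2604.11726, 2026.

[2] I. Markovsky and P. Rapisarda, "Data-driven simulation and control," *Int. J. Control*, vol. 81, no. 12, 2008.

[3] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," in *European Control Conference*, 2019.

[4] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, no. 4, 2005.

[5] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Automatic Control*, vol. 65, no. 11, 2020.

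[6] M. K. Camlibel and P. Rapisarda, "Beyond the fundamental lemma: From finite time series to linear system," arXiv:2405.18962, 2024.

[7] A. Liu and M. Jansson, "The prediction-to-decision gap: First-action informativity in data-driven predictive control," arXiv:2611.25319, 2026.

[8] H. J. van Waarde, C. De Persis, M. K. Camlibel, and P. Tesi, "Willems' fundamental lemma for state-space systems and its extension to multiple datasets," *IEEE Control Systems Letters*, vol. 4, no. 3, 2020.

[9] R. Kannan and R. J. Lipton, "Polynomial-time algorithm for the orbit problem," *J. ACM*, vol. 33, no. 4, 1986.

[10] C. Baier et al., "The orbit problem for parametric linear dynamical systems," in *CONCUR*, 2021, arXiv:2104.10634.

[11] T. Karimov, E. Kelmendi, J. Ouaknine, and J. Worrell, "Multiple reachability in linear dynamical systems," in *LICS*, 2025, arXiv:2403.06515.

[12] D. Richardson, "Some undecidable problems involving elementary functions of a real variable," *J. Symbolic Logic*, vol. 33, no. 4, 1968.

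[13] P. Turán, *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[14] I. Markovsky and F. Dörfler, "Behavioral systems theory in data-driven analysis, signal processing, and control," *Annual Reviews in Control*, vol. 52, 2021.

[15] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
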